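# Measuring All Dependencies Among Variables in Large Datasets in Input-Plus-Output Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information-theoretic measures of dependency are usually evaluated on one group of variables at a time. For $n$ records of $p$ variables, this costs order $p^dn$ for all groups of size $d$. We show that the product can be replaced by a sum. On every dataset, whatever its alphabets, we estimate all pairwise mutual informations within $\epsilon$ in time $\tilde O(pn+p^2/\epsilon^2)$. For each fixed $d$, we estimate the joint entropies of all $d$-tuples in time $\tilde O((pn+p^d)/\epsilon^2)$. We then approximate the maximal information coefficient (MIC) of all pairs, with both axes optimized, to any fixed accuracy in time $\tilde O(pn+p^2)$. Under the strong exponential time hypothesis, the quadratic exponent is necessary even to detect one noiseless relationship.

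## I. Introduction

Exploring a large dataset usually means scoring every pair of its variables, and sometimes every triple. The MIC [1] was designed for this use. Chow–Liu trees [4] need the mutual information of every pair, and likelihood scores for Bayesian networks need the entropy of every small set of variables. The relevant cost is therefore that of the whole table of scores.

Work on the MIC has concentrated on the cost of one entry. The authors in [1] use a heuristic based on dynamic programming. Mousavi and Baraniuk [2] replace it by uniform partitioning and obtain a faster statistic, the U-MIC. They also point to running time as the obstacle to treating three variables. The authors in [3] give another efficient statistic, which has the same population limit as the MIC. These methods do not guarantee closeness to the MIC of the given data. Each also scans the records for every pair, and so takes at least order $p^2n$ time.

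For entropy and mutual information, the authors in [5], [6] subsample the records. This helps when the alphabets are small. However, estimating an entropy on $s$ cells from random samples requires order $s/\log s$ of them [7], [8], and the grids of the MIC have up to $n^{0.6}$ cells. Other methods exploit sparse [9] or binary [10] data, or search only for strongly dependent pairs [11], [12].

In this paper we show that, up to logarithmic factors and at fixed additive accuracy, the whole table costs no more than reading the data and writing the answers. We make no assumption on the data.

- All pairwise mutual informations can be estimated in time $\tilde O(pn+p^2/\epsilon^2)$ (Theorem III.2).
- All $d$-variable entropies can be estimated in time $\tilde O((pn+p^d)/\epsilon^2)$ (Theorem III.5).
- For fixed $\epsilon$, the MIC of all pairs can be estimated in time $\tilde O(pn+p^2)$ (Theorem IV.5).
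- Under the strong exponential time hypothesis (SETH), time $p^{2-\delta}n^{O(1)}$ does not suffice to tell whether the largest MIC is 1 or near 0 (Theorem V.1).

To our knowledge, no earlier method has polylogarithmic cost per entry after nearly linear work on the input, even for pairs. Our algorithms do not use fast matrix multiplication.

We start from the waiting-time estimators of Montgomery-Smith and Schürmann [13], in which the $t$-th sampled record has weight about $1/t$. We arrange that this record is shown to only about a $1/t$ fraction of the tuples. For pairs, the hashing method of Amossen, Campagna and Pagh [14] makes this possible. Larger tuples require a new sampling rule, whose rates adapt to the unknown distribution of each tuple.

Section II gives the background. Section III presents the entropy algorithms, and Section IV treats the MIC. Section V proves the lower bound, and Section VI concludes.

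## II. Entropy and the Maximal Information Coefficient

### A. Definitions and Properties

A dataset $D$ consists of $n\ge2$ records of $p\ge 2$ variables. We write $(X_1,\dots,X_p)$ for a uniformly random record, so entropies of these variables are empirical entropies. After sorting, in time $O(pn\log n)$, we may assume that all values lie in $[n]=\{1,\dots,n\}$.

Logarithms are natural and $0<\epsilon<1/2$. The notation $\tilde O$ hides powers of $\log(np/\epsilon)$, whose exponents may depend on $d$. Arithmetic operations and uniform random draws have unit cost.

For two real variables, let $I^*(\ell,k)$ be the largest value of $I(P;Q)$, where $P$ partitions the first axis into $\ell$ intervals (columns) and $Q$ partitions the second into $k$ intervals (rows). Empty intervals are allowed. For an integer $4\le B\le n$,

$$\mathrm{MIC}=\max_{k,\ell\ge2,\ k\ell\le B}\ \frac{I^*(\ell,k)}{\log\min(k,\ell)}.$$

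The usual choice is $B=\lfloor n^{0.6}\rfloor$. The U-MIC uses only grids with equally spaced lines, so it is at most the MIC.

The next lemma controls small changes to a partition. Here $H_b$ is the binary entropy function.

**Lemma II.1.** *Let $P,P',Q$ be finitely valued random variables with $\mathbb P(P\ne P')\le\gamma\le1/2$. If $P$ or $Q$ takes at most $k$ values, then*

$$I(P;Q)\le I(P';Q)+H_b(\gamma)+\gamma\log k .$$

*Proof.* Let $E$ be the indicator of $P\ne P'$. The chain rule gives $I(P;Q)\le I(P';Q)+H(E)+I(P;Q\mid P',E)$. In the last term, the event $E=0$ contributes nothing and the event $E=1$ contributes at most $\gamma\log k$. ∎

### B. Entropy from First Occurrences

Let $\mu$ be a distribution on finitely many cells, and define

$$\nu_i=\sum_c\mu(c)(1-\mu(c))^i,\qquad H^{(M)}=\sum_{i=1}^{M-1}\frac{\nu_i}{i}.$$

In an i.i.d. sequence from $\mu$, let $T(c)$ be the first time at which $c$ occurs. Then

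$$\sum_c\mathbb P(T(c)=t)=\nu_{t-1}.\tag{1}$$

This identity underlies the estimators in [13].

**Lemma II.2.** *If $\mu$ has at most $s$ cells of positive mass, then $0\le H(\mu)-H^{(M)}\le s/M$. If $\mu$ is the empirical distribution of $n$ records and $M\ge n$, the difference is also at most $e^{-M/n}$.*

*Proof.* Since $-\log x=\sum_{i\ge1}(1-x)^i/i$,

$$H(\mu)-H^{(M)}=\sum_{i\ge M}\frac{\nu_i}{i}\le\frac1M\sum_{c:\,\mu(c)>0}(1-\mu(c))^M.$$

In the empirical case there are at most $n$ terms, and each has $\mu(c)\ge1/n$. ∎

## III. First-Occurrence Sampling

In this section $z^1,\dots,z^M$ are i.i.d. random records with $p$ finitely valued coordinates, and $L=1+\log M$. A *random hash* assigns independent uniform numbers in $[0,1)$ to the possible symbols. The records and the hashes are independent, and they are shared by all tuples of variables.

### A. Two-Variable Setting

**Algorithm 1: AllPairs$(M,\Lambda)$**

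**Require:** Integers $\Lambda\ge2$ and $M\ge2\Lambda$.

**Ensure:** An estimate of the joint entropy of every pair $(a,b)$.

1. Draw $z^1,\dots,z^M$ and independent random hashes $h_1,h_2$. Set $h(x,y)=h_1(x)+h_2(y)\bmod1$.
2. For each $t$, append $t$ to the list of every pair $(a,b)$ with $h(z^t_a,z^t_b)<\Lambda/t$.
3. For each pair, write $c_t=(z^t_a,z^t_b)$ and carry out steps 4–6.
4. For $\Lambda<t\le2\Lambda$, let $G_t$ be the least $i\in[\Lambda]$ with $c_{t-i}=c_t$, or $\Lambda$ if there is none. Set $A=\frac1\Lambda\sum_{t=\Lambda+1}^{2\Lambda}\sum_{i=1}^{G_t-1}\frac1i$.
5. Let $Z$ be the sum of $\frac{t}{\Lambda(t-1)}$ over the listed times $t>\Lambda$ whose cell $c_t$ occurs at no earlier listed time.
6. Return $A+Z$.

**Proposition III.1.** *Algorithm 1 takes expected time $O(pM+p^2\Lambda)$, up to factors polylogarithmic in $pM$. For every pair, its output has mean $H^{(M)}$ and variance at most $34L^2/\Lambda$.*

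*Proof.* We implement step 2 as in [14]. For each $t$, sort the $p$ numbers $h_2(z_b^t)$. For each $a$, the admissible $b$ form a cyclic interval in this order, which binary search finds. Each list has expected length at most $\sum_t\Lambda/t\le\Lambda L$. Steps 4 and 5 are done by sorting. This gives the time bound.

Fix a pair. The threshold $\Lambda/t$ decreases with $t$. Hence, whenever a cell is listed, its first occurrence is listed too, and

$$Z=\sum_{c:\ \Lambda<T(c)\le M}\frac{T(c)}{\Lambda(T(c)-1)}\,\mathbb I\Big(h(c)<\frac{\Lambda}{T(c)}\Big).$$

The values of $h$ on distinct cells are uniform and pairwise independent. Given the records, $Z$ therefore has mean

$$F=\sum_{c:\ \Lambda<T(c)\le M}\frac1{T(c)-1}.$$

Its conditional variance is at most $\sum_{c:\,T(c)\le M}(2/\Lambda)^2\Lambda/T(c)\le4L/\Lambda$, because distinct cells have distinct first occurrences.

For $i<\Lambda$ we have $\mathbb P(G_t>i)=\nu_i$, so $\mathbb EA=\sum_{i=1}^{\Lambda-1}\nu_i/i$. By (1), $\mathbb EF=\sum_{i=\Lambda}^{M-1}\nu_i/i$. Thus the output has mean $H^{(M)}$.

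We now use the Efron–Stein inequality [21]: if changing the $t$-th independent argument changes a function by at most $\delta_t$, then its variance is at most $\frac12\sum_t\delta_t^2$.

Changing $c_t$ affects at most three gaps: the one at $t$, and those at the next occurrences of the old and the new cell. So $A$ changes by at most $3L/\Lambda$. Only $2\Lambda$ records matter, and hence $\operatorname{Var}A\le9L^2/\Lambda$.

The same change affects at most two first-occurrence times, and each is at least $t$ both before and after the change. So $F$ changes by at most $2/\max(\Lambda,t-1)$, which gives $\operatorname{Var}F\le6/\Lambda$. Altogether,

$$\operatorname{Var}(A+Z)\le2\operatorname{Var}A+2\operatorname{Var}F+4L/\Lambda\le34L^2/\Lambda.\qquad∎$$

**Theorem III.2.** *For every dataset, the joint entropies and mutual informations of all pairs can be estimated in expected time $\tilde O(pn+p^2/\epsilon^2)$ so that, with probability at least $0.99$, every error is at most $\epsilon$.*

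*Proof.* Sample records from $D$ with replacement, and take

$$\Lambda=\lceil C\epsilon^{-2}\log^2(n/\epsilon)\rceil,\qquad M=2\Lambda+\lceil n\log(2/\epsilon)\rceil .$$

By Lemma II.2, the bias is at most $\epsilon/2$. For a large absolute constant $C$, the variance is at most $\epsilon^2/16$. By Chebyshev's inequality, each entry is then within $\epsilon$ with probability at least $3/4$. Take entrywise medians of $O(\log p)$ independent runs and apply a union bound.

The pairs $(a,a)$ give the marginal entropies. Running with $\epsilon/3$ therefore gives the mutual informations. ∎

### B. Multivariable Setting

With three variables, the analogue of step 2 asks for all triples of hash values whose sum is near zero. This is a problem of 3SUM type, for which no nearly linear algorithm is known.

It is easy instead to sample the symbols of each coordinate separately, as in distinct sampling [14], [15]. The difficulty is to choose the rates. A coordinate that is nearly determined by the preceding ones needs a rate near 1, and this varies from tuple to tuple and from cell to cell. We let the first-occurrence times set the rates.

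Take independent random hashes $h_1,\dots,h_d$, and fix a tuple $(a_1,\dots,a_d)\in[p]^d$. For a word $u$ of length $j\le d$, let $T(u)$ be the first $t$ with $(z^t_{a_1},\dots,z^t_{a_j})=u$. We say that $u$ *occurs* if $T(u)\le M$.

The empty word has $T=1$ and is declared *kept*. An occurring word $uy$ of length $j$, with last symbol $y$, is kept if

$$u\text{ is kept}\quad\text{and}\quad h_j(y)\le\frac{T(u)}{T(uy)}.\tag{2}$$

Our estimator is

$$Z=\sum_{c\text{ kept},\ |c|=d,\ T(c)\ge2}\frac{T(c)}{T(c)-1}.\tag{3}$$

Rule (2) refers to all $M$ records. Nevertheless, it can be evaluated exactly from a short list.

**Algorithm 2: AllTuples$(M,d)$**

**Require:** Positive integers $M$ and $d$.

**Ensure:** The value (3) for every tuple in $[p]^d$.

1. Draw $z^1,\dots,z^M$ and $h_1,\dots,h_d$.
2. For each $t$, append $t$ to the list of every tuple with $\prod_{j=1}^dh_j(z^t_{a_j})\le1/t$.
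3. For each tuple, evaluate (2) and (3) using only its listed records, which retain their original times.

**Lemma III.3.** *Algorithm 2 returns exactly (3). For fixed $d$, its expected time is $O(pM+p^d)$, up to factors polylogarithmic in $pM$.*

*Proof.* Let $T'(u)\ge T(u)$ be the first listed occurrence of $u$. We show by induction on length that $T$ and $T'$ keep the same words and agree on those words. This holds for the empty word, because time 1 is always listed.

Let $u$ be kept, with $T'(u)=T(u)$. Suppose that $uy$ is kept under $T$. Multiplying the inequalities (2) along $uy$ shows that the product of its hash values is at most $1/T(uy)$. The remaining factors in step 2 are at most 1. So time $T(uy)$ is listed, $T'(uy)=T(uy)$, and $uy$ is kept under $T'$.

Conversely, if $uy$ is kept under $T'$, then

$$h_j(y)\le T(u)/T'(uy)\le T(u)/T(uy),$$

so it is kept under $T$. This completes the induction.

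To carry out step 2 at time $t$, sort the $p$ numbers $h_j(z_a^t)$ for each $j$. Choose $a_1,a_2,\dots$ by depth-first search, in increasing order of hash value. Stop a loop as soon as the current product, completed with the smallest hash values in the remaining positions, exceeds $1/t$. Every accepted prefix extends to a listed tuple, and every loop has at most one failed test. The cost is thus $O_d(p\log p)$, plus $O_d(1)$ for each listed tuple.

For a fixed tuple and time, the $d$ hash values are independent and uniform. Their product is at most $1/t$ with probability

$$\frac1t\sum_{i=0}^{d-1}\frac{(\log t)^i}{i!}\le\frac{L^{d-1}}t .$$

Each list therefore has expected length at most $L^d$. Step 3 is done by sorting the list. ∎

Different words share hash values, so the terms of (3) may be strongly dependent. The variance is still small, because each kept word has few kept extensions.

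**Proposition III.4.** *If the records are sampled from $D$ and $M\ge n$, then $\mathbb EZ=H^{(M)}$ and $\mathbb EZ^2=O_d(L^{4d})$.*

*Proof.* Condition on the records. The $d$ tests (2) along an occurring word $c$ of length $d$ use independent hashes. Their probabilities telescope to $1/T(c)$. Hence, by (1),

$$\mathbb EZ=\mathbb E\sum_{c:\ 2\le T(c)\le M}\frac1{T(c)-1}=H^{(M)}.$$

For an occurring word $u$, define

$$S(u)=\sum_{t\le M:\ u\text{ occurs at time }t}\frac{T(u)}t ,$$

and put $S(u)=0$ for all other words. Let $S\ge1$ be the maximum of $S(u)$ over words of length less than $d$. Let $N_j$ be the number of kept words of length $j$.

Condition on the records and on $h_1,\dots,h_{j-1}$. For a kept word $u$ of length $j-1$, the number of kept extensions $uy$ is a sum of independent Bernoulli variables. Its mean is

$$\sum_{y:\ uy\text{ occurs}}\frac{T(u)}{T(uy)}\le S(u)\le S,$$

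because the times $T(uy)$ are distinct occurrences of $u$. Its second moment is therefore at most $S+S^2\le2S^2$.

By the Cauchy–Schwarz inequality, the conditional expectation of $N_j^2$ is at most $2S^2N_{j-1}^2$. This step needs no independence between different words $u$. Iterating, and using $N_0=1$ and $Z\le2N_d$, we obtain

$$\mathbb EZ^2\le2^{d+2}\,\mathbb ES^{2d}.\tag{4}$$

It remains to bound $S$. Fix a word $u$ of probability $\pi>0$. Extend the sequence of records indefinitely, so that $T=T(u)$ is geometric with parameter $\pi$. Given a value $T\le M$, the quantity $S(u)-1$ is a sum of independent $[0,1]$-valued variables with total mean at most $T\pi L$. Put $\lambda=1/(4L)$. Since $e^{\lambda x}\le1+2\lambda x$ on $[0,1]$,

$$\mathbb E\big[e^{\lambda(S(u)-1)}\mid T\big]\le e^{T\pi/2}.$$

This bound also holds when $T>M$.

For $x\ge0$ we have $\mathbb P(T\pi>1+x)=(1-\pi)^{\lfloor(1+x)/\pi\rfloor}\le e^{-x}$. Hence $\mathbb Ee^{T\pi/2}\le2\sqrt e<4$. At most $dn$ words of length less than $d$ have positive probability. Markov's inequality and a union bound now give

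$$\mathbb P\big(S>1+4L(\log(4dn)+x)\big)\le e^{-x}.$$

Since $\log n\le L$, it follows that $\mathbb ES^{2d}=O_d(L^{4d})$. Substituting in (4) completes the proof. ∎

**Theorem III.5.** *Fix $d$. For every dataset, all entropies $H(X_{a_1},\dots,X_{a_d})$ can be estimated in expected time $\tilde O((pn+p^d)/\epsilon^2)$ so that, with probability at least $0.99$, every error is at most $\epsilon$.*

*Proof.* Take $M=\lceil n\log(2/\epsilon)\rceil$, so that the bias is at most $\epsilon/2$. By Proposition III.4, an average of $O_d(L^{4d}/\epsilon^2)$ independent runs has variance at most $\epsilon^2/16$. Take entrywise medians of $O(d\log p)$ such averages and apply a union bound. Lemma III.3 gives the time. ∎

Tuples with repeated indices give the entropies of smaller sets. The same bound therefore covers every conditional mutual information and every total correlation involving at most $d$ variables. In particular, once each variable has been binned, with any number of bins, the three-variable information considered in [2] can be estimated for all triples in time $\tilde O((pn+p^3)/\epsilon^2)$.

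## IV. The MIC of All Pairs

The MIC adds a maximization over grids, and the best grid depends on the pair. We treat grids with many rows by uniform partitioning and Algorithm 1. We treat grids with few rows by inspecting small windows of the data.

### A. Uniform Marginals

Let $\theta_1,\dots,\theta_p$ be uniform on $[0,1)$, independent of each other and of the random record. When $X_a=x$, set

$$U_a=\mathbb P(X_a<x)+\theta_a\,\mathbb P(X_a=x).$$

This standard transformation makes each $U_a$ uniform on $[0,1)$, even when the data have ties.

**Lemma IV.1.** *For $a\ne b$, the pairs $(X_a,X_b)$ and $(U_a,U_b)$ have the same values $I^*(\ell,k)$.*

*Proof.* The variable $X_a$ is a nondecreasing function of $U_a$, so every grid on the data is realized by a grid on $(U_a,U_b)$.

Conversely, let $(P,Q)$ be a grid on $(U_a,U_b)$. The variable $\theta_a$ is independent of $(Q,\theta_b)$, and $\theta_b$ is independent of $(P,\theta_a)$. Hence

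$$I(P;Q)\le I(P,\theta_a;Q,\theta_b)=I(P;Q\mid\theta_a,\theta_b).$$

For fixed $\theta_a,\theta_b$, the pair $(P,Q)$ is a grid of the same size on the data. ∎

After sorting, we can sample $(U_1,\dots,U_p)$ in time $O(p)$. We can also sample $(U_a,U_b)$ in constant time conditionally on $U_a$ lying in a given interval. To do so, draw $U_a$ uniformly from the interval, choose a uniform record with the corresponding value of $X_a$, and draw $\theta_b$.

For an ordered pair $(a,b)$ and $2\le k\le\sqrt B$, put

$$\ell_k=\lfloor B/k\rfloor,\qquad J_k=I^*(\ell_k,k).$$

Since $I^*$ is nondecreasing in each argument, the MIC is the maximum of $J_k/\log k$ over these $k$ and the two orders of the pair.

### B. Grids with Many Rows

For a power of two $\kappa$ with $2\le\kappa\le\sqrt B$, let $I_\kappa$ be the mutual information of the uniform grid with $\ell_\kappa$ columns and $\kappa$ rows. That is,

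$$I_\kappa=\log(\kappa\ell_\kappa)-H\big(\lfloor\ell_\kappa U_a\rfloor,\lfloor\kappa U_b\rfloor\big).\tag{5}$$

This is the uniform partitioning of [2], applied to ranks.

**Lemma IV.2.** *We have $I_\kappa\le J_\kappa$. If $\kappa\le k<2\kappa$, then $J_k\le I_\kappa+\log6$.*

*Proof.* The first claim is immediate. Let $(P,Q)$ attain $J_k$, and let $(P',Q')$ be the uniform grid. The common refinement of $Q$ and $Q'$ has at most $3\kappa$ intervals, and $H(Q')=\log\kappa$. So $H(Q\mid Q')\le\log3$. In the same way, $\ell_k\le\ell_\kappa$ gives $H(P\mid P')\le\log2$. Finally,

$$I(P;Q)\le I(P';Q')+H(P\mid P')+H(Q\mid Q').\qquad∎$$

### C. Grids with Few Rows

Let $K\ge4$ be an integer. Fix $k\le\min(K,\sqrt B)$, and write $\ell=\ell_k$ and $R=K^3$. Set $W=\lfloor\ell/K\rfloor$ if $\ell\ge K^2$, and $W=1$ otherwise.

Divide the first axis into $W$ equal *windows*, and divide each window into $R$ equal *slices*. Let $\mathcal Q$ be the set of partitions of the second axis into at most $k$ intervals whose endpoints are multiples of $1/R$. Then $|\mathcal Q|\le2^R$.

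For $Q\in\mathcal Q$, a window $w$ and $t\in[R]$, let $g_{Q,w}(t)$ be the least value of $H(Q\mid P,\,U_a\in w)$ over partitions $P$ of $w$ into at most $t$ intervals made of whole slices. These numbers lie in $[0,\log K]$. Define

$$\Gamma_Q=\min\Big\{\frac1W\sum_wg_{Q,w}(t_w):\ t_w\in[R],\ \sum_wt_w\le\ell\Big\}.$$

Rounding lines to a fine equipartition is also used in [3]. Sampling windows that share a budget is the approach of Blum and Hu [16] to unions of intervals.

**Lemma IV.3.** *We have $0\le J_k-\max_{Q\in\mathcal Q}\big(H(Q)-\Gamma_Q\big)\le O\big((\log K)/K\big)$.*

*Proof.* The windows have equal mass. So $H(Q)-\Gamma_Q$ is the mutual information of an admissible grid, which proves the first inequality.

For the second, start with a grid attaining $J_k$. If $W>1$, form $\lfloor\ell/2\rfloor$ disjoint pairs of adjacent columns, and merge each of the $W$ lightest pairs. Their total mass is at most $W/\lfloor\ell/2\rfloor\le3/K$. The loss is therefore at most $(3/K)\log2$.

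Next, round the column boundaries down to slice boundaries, and the row boundaries down to multiples of $1/R$. The column label changes with probability at most $\ell/(WR)\le1/K$, and the row label with probability at most $k/R\le1/K$. By Lemma II.1, the loss is $O((\log K)/K)$.

Finally, insert the $W-1$ window boundaries. This cannot decrease the information, and it leaves at most $\ell$ columns. ∎

**Proposition IV.4.** *After sorting, $J_k$ can be estimated within $O((\log K)/K)$, with failure probability at most $\beta\le1/2$, in time $2^{O(K^3)}\log^2(1/\beta)$.*

*Proof.* Each $H(Q)$ is known, because $U_b$ is uniform. By Lemma IV.3, it suffices to estimate all the $\Gamma_Q$.

*One window.* The values $g_{Q,w}(t)$ are determined by the $R\times R$ table of the slice and $\lfloor RU_b\rfloor$, conditional on $U_a\in w$. By Hoeffding's inequality, $K^{O(1)}\log(1/\beta')$ conditional samples estimate every entry within $K^{-16}$, except with probability $\beta'$. Every sum of entries is then within $K^{-10}$.

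A conditional entropy in the definition of $g_{Q,w}$ is a signed sum of at most $2K^4$ terms $x\log x$, where each $x$ is a sum of entries. On $[0,1]$ we have $|x\log x-y\log y|\le2\sqrt{|x-y|}$. Exhaustive search on the estimated table therefore gives all $g_{Q,w}(t)$ within $4/K$, in time $2^{O(K^3)}$.

If $W=1$, then $\Gamma_Q=g_{Q,w}(\ell)$ and we are done. Otherwise $W\ge K$ and $1\le\ell/W\le2K$.

*Separating the windows.* For $\lambda\ge0$, put

$$\psi_{Q,w}(\lambda)=\min_{t\in[R]}\big(g_{Q,w}(t)+\lambda(t-1)\big)\in[0,\log K],$$

and define

$$\Delta_Q=\max_{0\le\lambda\le\log K}\Big(\frac1W\sum_w\psi_{Q,w}(\lambda)-\lambda\Big(\frac\ell W-1\Big)\Big).\tag{6}$$

Relax the definition of $\Gamma_Q$ by letting each $t_w$ be random and imposing the budget in expectation. By linear programming duality, the relaxed value is the maximum in (6) taken over all $\lambda\ge0$. For $\lambda\ge\log K$, each $\psi_{Q,w}$ equals $g_{Q,w}(1)$, so the objective is nonincreasing there. Thus the relaxed value is $\Delta_Q$.

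The relaxation has $W+1$ constraints apart from nonnegativity. An optimal vertex has at most $W+1$ positive coordinates, so it randomizes in at most one window. Giving that window a single column preserves the budget. Hence

$$\Delta_Q\le\Gamma_Q\le\Delta_Q+(\log K)/K.$$

*Sampling the windows.* The objective in (6) is $(R+2K)$-Lipschitz in $\lambda$. Restricting $\lambda$ to multiples of $K^{-4}$ therefore costs $O(1/K)$. This leaves at most $2^R(K^4\log K+1)$ pairs $(Q,\lambda)$.

Draw $r=K^{O(1)}\log(1/\beta)$ independent uniform windows. By Hoeffding's inequality and a union bound, all the corresponding sample averages of $\psi_{Q,w}(\lambda)$ are within $1/K$ of the full averages, except with probability $\beta/2$. Apply the one-window procedure to each sampled window with $\beta'=\beta/(2r)$. This changes each $\psi_{Q,w}(\lambda)$ by at most $4/K$, and the stated error and time follow. ∎

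### D. Combining the Two Cases

**Theorem IV.5.** *For every dataset and every $4\le B\le n$, the MIC of all pairs of distinct variables can be estimated in expected time*

$$\tilde O\big(pn+pB/\epsilon+2^{2^{O(1/\epsilon)}}p^2\big)$$

*so that, with probability at least $0.99$, every error is at most $\epsilon$. For fixed $\epsilon$, this time is $\tilde O(pn+p^2)$.*

*Proof.* Let $K$ be the least power of two exceeding both $6^{2/\epsilon}$ and a large absolute constant. Then $\log6/\log K\le\epsilon/2$, and the error in Proposition IV.4 is at most $\epsilon\log2$.

For every ordered pair and every $2\le k\le\min(K,\sqrt B)$, apply Proposition IV.4 with $\beta=1/(200Kp^2)$. This estimates $J_k/\log k$ within $\epsilon$.

For each power of two $\kappa\in[K,\sqrt B]$, apply Algorithm 1 to random records with the $2p$ coordinates $\lfloor\ell_\kappa U_a\rfloor$ and $\lfloor\kappa U_a\rfloor$, $a\in[p]$. Take

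$$\Lambda=\lceil C\epsilon^{-2}\log^2(n/\epsilon)\rceil,\qquad M=2\Lambda+\lceil4B/\epsilon\rceil,$$

with $C$ a large absolute constant. The pairs appearing in (5) have at most $B$ cells, so their bias is at most $\epsilon/4$ by Lemma II.2. By Proposition III.1, medians of $O(\log(pB))$ runs give all the $I_\kappa$ within $\epsilon/2$, except with probability $1/200$. There are $O(\log B)$ values of $\kappa$, so this part takes time $\tilde O(pB/\epsilon+p^2/\epsilon^2)$.

For each pair, return the largest of the estimates of $J_k/\log k$ and $I_\kappa/\log\kappa$, over both orders. Every estimated quantity is at most the MIC, so the output is at most $\mathrm{MIC}+\epsilon$.

If the MIC is attained at some $k\le K$, the output is at least $\mathrm{MIC}-\epsilon$. Otherwise, Lemma IV.2 gives a $\kappa\ge K$ with $I_\kappa/\log\kappa\ge\mathrm{MIC}-\epsilon/2$, and the same bound follows. ∎

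## V. The Cost of Finding One Dependent Pair

Writing the table takes order $p^2$ time, but one might hope to find its largest entry faster. For the Pearson correlation, a constant gap between one pair and all the others does allow a subquadratic search [12]. Under SETH, this fails for the MIC.

We use the following consequence of SETH for randomized algorithms [20]. For every $\delta>0$ there is a constant $c$ such that no bounded-error algorithm running in time $O(N^{2-\delta})$ solves *Orthogonal Vectors* in dimension $c\log N$. In that problem, one is given two sets $\mathcal A,\mathcal B$ of $N$ binary vectors and must decide whether some $u\in\mathcal A$ and $v\in\mathcal B$ have integer inner product zero.

Our reduction follows the framework of [17], with the polynomial protocol of [18]. Its linear gadget is of the kind used for conditional disclosure of secrets [19]. The additional task here is to keep the MIC small between two variables that come from the same set.

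**Theorem V.1.** *Assume SETH, let $B=\lfloor n^{0.6}\rfloor$, and fix $\tau,\delta\in(0,1)$. No bounded-error algorithm running in time $p^{2-\delta}n^{O(1)}$ distinguishes the following cases:*

1. *Some variable is a function of another, and this pair has MIC equal to 1.*
2. *Every pair of distinct variables has MIC at most $\tau$.*

*The same holds for the U-MIC.*

*Proof.* Take an instance of Orthogonal Vectors with $N$ large. Let $m=\lceil(\log N)^{2/3}\rceil$, and pad each vector with zeros to an $m\times m$ array. Choose a prime $q\in[m^2,2m^2]$.

For an array $u$, let $\hat u:\mathbb F_q\to\mathbb F_q^m$ be the polynomial map of degree less than $m$ whose value at $i\in[m]$ is row $i$ of $u$. Distinct arrays give maps that agree at fewer than $m$ points. The polynomial

$$\Phi_{uv}(\xi)=\langle\hat u(\xi),\hat v(\xi)\rangle$$

has degree at most $2m-2$. Since $q>m$, it vanishes on $[m]$ exactly when $u$ and $v$ are orthogonal.

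*The datasets.* We build one dataset for each of the $q^{m-1}$ polynomials $\Phi$ of degree at most $2m-2$ that vanish on $[m]$. Fix an injection of $\mathbb F_q^m$ into the field $\mathbb K$ with $q^{3m}$ elements. The records are indexed by

$$(\xi,\omega,\omega_0,\alpha,\beta)\in\mathbb F_q\times\mathbb F_q^m\times\mathbb F_q\times\mathbb K\times\mathbb K,$$

so $n=q^{7m+2}=N^{o(1)}$. For $v\in\mathcal B$ and $u\in\mathcal A$, the variables are

$$Y_v=\langle\hat v(\xi),\omega\rangle+\omega_0,$$

$$X_u=\Big(C_u,\ \xi,\ (\omega,\omega_0)+\mathbb F_q\cdot\big(\hat u(\xi),-\Phi(\xi)\big)\Big),\qquad C_u=\alpha+\beta\,\hat u(\xi)\in\mathbb K .$$

The last component of $X_u$ is a coset in $\mathbb F_q^{m+1}$. Order the values of $X_u$ lexicographically, with $C_u$ most significant. Then encode the values of each variable by consecutive integers.

Adding $(\hat u(\xi),-\Phi(\xi))$ to $(\omega,\omega_0)$ leaves $X_u$ unchanged and adds $\Phi_{uv}(\xi)-\Phi(\xi)$ to $Y_v$. Therefore, given $X_u$, the variable $Y_v$ is determined if $\Phi_{uv}(\xi)=\Phi(\xi)$, and is uniform otherwise.

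*An orthogonal pair exists.* Let $(u,v)$ be such a pair, and consider the dataset for $\Phi=\Phi_{uv}$. There $Y_v$ is uniform on $q$ values and is a function of $X_u$, which has at most $q^{4m+2}$ values. For $m\ge10$ we have $q^{4m+3}<n^{0.6}$. The grid that separates all values is thus admissible, and it has score 1. The values are consecutive integers, so this grid can be taken uniform. Both the MIC and the U-MIC equal 1.

*No orthogonal pair exists.* Fix any of the datasets, any two of its variables, and any admissible grid. Let $k\le\sqrt B$ be the smaller dimension of the grid, and put $\gamma=2m/q\le2/m$. We claim that one of the two grid labels can be changed, on an event of probability at most $\gamma$, so that it becomes independent of the other. There are three cases.

- **The pair $(X_u,Y_v)$.** Here $\Phi\ne\Phi_{uv}$, so the two polynomials agree at fewer than $2m$ values of $\xi$. At those values, replace $Y_v$ by a fresh uniform symbol. The result is uniform given $X_u$.

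- **The pair $(Y_v,Y_{v'})$.** When $\hat v(\xi)\ne\hat v'(\xi)$, the two linear forms in $(\omega,\omega_0)$ are linearly independent. At the fewer than $m$ other values of $\xi$, replace $Y_v$ by a fresh uniform symbol. The result is uniform given $(\xi,Y_{v'})$.

- **The pair $(X_u,X_{u'})$.** Say that the axis of $X_u$ has $k$ parts. Its boundaries split fewer than $k$ of the $q^{3m}$ equally likely blocks on which $C_u$ is constant. So its label equals a function of $C_u$, except with probability $k/q^{3m}\le1/q$. When $\hat u(\xi)\ne\hat u'(\xi)$, the variable $C_u$ is uniform given $X_{u'}$. At the fewer than $m$ other values of $\xi$, replace $C_u$ by a fresh uniform symbol.

This proves the claim. By Lemma II.1, the score of the grid is at most $H_b(\gamma)/\log2+\gamma$, which is below $\tau$ for large $N$.

There are $N^{o(1)}$ datasets. Each has $p\le2N$ variables and $N^{o(1)}$ records, and each can be built in time $N^{1+o(1)}$. Run the supposed algorithm $O(\log N)$ times on each dataset, and accept if some majority vote reports case 1. This solves Orthogonal Vectors in time $N^{2-\delta+o(1)}$ for every constant $c$, contradicting SETH. ∎

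## VI. Conclusion

We have shown that all joint entropies of a fixed order can be estimated in nearly the time needed to read the dataset and list the answers, for arbitrary alphabets. The same holds for the MIC of all pairs at any fixed accuracy. Under SETH, the quadratic dependence on $p$ remains necessary even when only the strongest pair is wanted.

Our guarantees are additive, and we have not run experiments. Algorithm 1 needs only sampling, hashing and sorting. In contrast, the logarithmic factors in Theorem III.5 grow with $d$, and the constant in Theorem IV.5 is too large for direct use.
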